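\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Id}{I\!d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\dv}{\operatorname{div}}
\newenvironment{pf}{\noindent{\bf Proof:}\ }{\hfill$\bullet$\medskip}

\title{Space--frequency diffusion governs the smallest eigenvalues in radiative transfer with partial frequency redistribution}
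\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider three-dimensional radiative transfer in an unpolarized resonance line, with dipole scattering and angle-dependent partial frequency redistribution, and study the system operator $A_N$ as the optical thickness $\tau$ grows. The domain is bounded and Lipschitz. Density, temperature, damping and bulk velocity are bounded measurable functions, the first three bounded away from zero.
When the probabilities of photon destruction and of complete redistribution scale as $\tau^{-1}$ and $\tau^{-2/3}$, or vanish, we prove that $(\tau A_N)^{-1}$ converges in norm to the line-center solution operator of a diffusion problem in space and frequency. This holds for the continuous problem and for Galerkin discretizations under refinement, even if every cell remains optically thick.
The result proves, for square-integrable sources, the Harrington--Neufeld approximation and its extension to moving media, which had been derived only formally. It also identifies the eigenvalues of $A_N$ nearest to zero, and shows that unpreconditioned GMRES is not robust in $\tau$ for worst-case right-hand sides.
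We then prove that one space--frequency diffusion solve per iteration gives GMRES, in a suitable inner product, a convergence factor bounded away from one independently of $\tau$, of both probabilities, and of the Galerkin grids.
\end{abstract}

\section{Introduction}
Strong resonance lines, such as hydrogen Lyman-$\alpha$ or Ca~I 4227\,\AA, are among the main diagnostics of stellar chromospheres and of the gas in galaxies. A photon in such a line can scatter a very large number of times, and most scatterings preserve its frequency in the frame of the atom. In radiative transfer (RT) this process is described by angle-dependent partial frequency redistribution (PRD), with the function $R_{\rm II}$ of Hummer \cite{hummer}. In three dimensions, discretization leads to very large systems with matrix $A_N=\Id-\Lambda_N\Sigma_N$, where $\Lambda_N$ describes transfer and $\Sigma_N$ scattering.

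Benedusi, Riva, Belluzzi and Serra-Capizzano \cite{source} observe that unpreconditioned Krylov methods for these systems are insensitive to grid refinement, and attribute this to eigenvalue clustering at one. Their analysis keeps the medium fixed. They expect robustness with respect to the physical parameters as well, and leave this question open together with the role of the geometry. A cluster at one cannot decide the matter, because it says nothing about the eigenvalues close to zero. These eigenvalues correspond to photons trapped in the medium.

The trapping of resonance photons has a long history. Following the scaling argument of Adams \cite{adams}, Harrington \cite{harrington} and Neufeld \cite{neufeld} replaced the RT problem by a diffusion equation in space and frequency. Its solutions are the standard benchmarks for Lyman-$\alpha$ codes. Asymptotic expansions were given in \cite{frischbardos,rybicki}, and bulk motions were included in \cite{neufeldmckee,smith}. These derivations are formal. They use Fick's law and a Fokker--Planck approximation of $R_{\rm II}$, both of which fail in the line core \cite{corewing}, where almost all scatterings take place. To our knowledge, no convergence proof is available, even for a static homogeneous medium.

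This work gives such a proof and uses it to address the question of \cite{source}. We treat the unpolarized problem in a bounded Lipschitz domain, with bounded measurable coefficients and with density, temperature and damping bounded away from zero. The discretizations are of Galerkin type. Let $\tau$ be the optical thickness, $\epsilon$ the probability of photon destruction, and $\beta$ the probability of complete frequency redistribution (CRD). We obtain three results.
\begin{enumerate}
\item For $\epsilon=\epsilon_0\tau^{-1}$ and $\beta=\beta_0\tau^{-2/3}$, the operators $(\tau A_N)^{-1}$ converge in norm to an explicit compact self-adjoint operator (Theorem~\ref{th:limit}). The grids must resolve the limit problem, but not the mean free path. The eigenvalues of $A_N$ nearest to zero are therefore $\lambda_j/\tau+o(1/\tau)$, with $\lambda_j$ determined by the geometry and the medium. No fixed number of unpreconditioned GMRES steps reduces all residuals uniformly in $\tau$ (Corollary~\ref{cor:gmres}).
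\item A space--frequency diffusion preconditioner restores robustness (Theorem~\ref{th:prec}). The convergence bound is independent of $\tau$, $\epsilon$, $\beta$ and the grids. For exponentially stratified atmospheres it is also independent of the number of scale heights.
\item For constant $\epsilon$ and $\beta$ and a fixed medium, the inverse of the continuous operator has norm of order $(\epsilon+\beta^{3/4}\tau^{-1/2}+\tau^{-1})^{-1}$ in all regimes (Theorem~\ref{th:cond}). In particular, the CRD preconditioner of \cite{janett,trip} does not give a uniformly invertible operator in the coherent, thick limit.
\end{enumerate}

Rigorous diffusion limits for monochromatic transport, including eigenvalue asymptotics, are classical \cite{bss}. Fractional limits arise from heavy-tailed equilibria \cite{mmm} and at reflecting boundaries \cite{bgm}. The formal CRD scalings are in \cite{frisch}, and the study of schemes with thick cells goes back to \cite{lmm}. Our preconditioner is a form of diffusion synthetic acceleration \cite{adamslarsen}. The closest convergence theorems we know are those of Schlottbom \cite{schlottbom1,schlottbom2}, for monochromatic isotropic scattering. The difficulty specific to PRD is that the mean free path is unbounded in frequency, while a single scattering barely changes the frequency of a wing photon. Our starting point is to write the scattering operator in the frame of the atom, where it becomes a variance over directions. This yields a coercivity estimate valid at all frequencies, including the core.

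The remainder is arranged as follows. Section~\ref{sec:model} states the model, and Section~\ref{sec:disc} the discretization and the preconditioner. Section~\ref{sec:spec} contains the main results and their proofs. Section~\ref{sec:ex} works out explicit cases, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}
Let $D\subset\R^3$ be a bounded Lipschitz domain with outer normal $n$. The variable $\nu\in\R$ is the distance from line center in the observer's frame, in units of a reference Doppler width. Directions $\Omega\in\mathbb S^2$ carry a probability measure $d\Omega$, with average $\av{\cdot}$. We assume that it is invariant under $\Omega\mapsto-\Omega$ and that
\begin{equation}\label{eq:mom}
\av{\Omega\otimes\Omega}=\tfrac13\Id .
\end{equation}
This covers the uniform measure and all symmetric discrete ordinates with positive weights that are exact for quadratics. The RT equation is
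\begin{equation}\label{eq:RT}
\Omega\cdot\nabla I=-\chi I+\chi(\Sigma I+t),\qquad \chi=\tau\rho(x)\phi(x,\Omega,\nu),
\end{equation}
with $I=0$ on the inflow boundary $\Gamma_-=\{\Omega\cdot n<0\}$. The outflow boundary is $\Gamma_+=\{\Omega\cdot n>0\}$. Here $\tau>0$ is the optical thickness, $\rho$ the density and $t$ a source. Nonzero inflow data only change the right-hand side of the final system.

An atom at $x$ has a Gaussian velocity $U$, with mean $V(x)$ (the bulk velocity) and covariance $\theta(x)\Id$. It absorbs at a rest-frame frequency $\xi$, independent of $U$, with Lorentz density $a/(\pi(a^2+\xi^2))$, where $a=a(x)$. We write $\E$ for the expectation over $(\xi,U)$. The Voigt profile $\phi(x,\Omega,\cdot)$ is the density of $\xi+U\cdot\Omega$. At a fixed point $x$, we set
\[
\hat f(\Omega)=f(\Omega,\xi+U\cdot\Omega),\qquad
(f,g)_\phi=\int_\R\av{\phi fg}\,d\nu=\E\av{\hat f\hat g},\qquad Pf=(f,1)_\phi .
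\]
The dipole phase operator is
\[
\KK g(\Omega)=\int\Big[1+\frac W4\big(3(\Omega\cdot\Omega')^2-1\big)\Big]g(\Omega')\,d\Omega',\qquad W=W(x)\in[0,1].
\]
The angle-dependent $R_{\rm II}$ operator and the CRD operator are defined by
\[
(S_{\rm II}f,g)_\phi=\E\av{\hat g\,\KK\hat f},\qquad
(S_{\rm C}f,g)_\phi=\av{(\E\hat g)\,\KK(\E\hat f)}.
\]
The first formula expresses that $\xi$ and $U$ are unchanged by the scattering. Given measurable $\epsilon(x),\beta(x)\in[0,1]$, we set
\[
\Sigma=(1-\epsilon)\big[(1-\beta)S_{\rm II}+\beta S_{\rm C}\big],\qquad L=\Id-\Sigma .
\]

All coefficients are measurable, and we assume the following for some $M\ge1$.
\begin{itemize}
\item[(A1)] $a,\theta\in[1/M,M]$ and $|V|\le M$.
\item[(A2)] $\rho$ is positive on $\R^3$, and $\rho(x)\le M\rho(x')$ whenever $|x-x'|\le1$.
\item[(A3)] For $x\in D$, let $\sigma(x,\Omega)$ be the first time at which $x-\sigma\Omega$ leaves $D$. The directions with $\int_0^{\sigma(x,\Omega)}\rho(x-\sigma\Omega)\,d\sigma\le M\rho(x)$ have measure at least $1/M$.
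\item[(A4)] $\int_{\partial D}|\varphi|\le M\int_{\mathcal O}(|\varphi|+|\nabla\varphi|)$ for $\varphi\in W^{1,1}(\mathcal O)$, both for $\mathcal O=D$ and for $\mathcal O=\R^3\setminus\overline D$.
\end{itemize}
Conditions (A2)--(A4) hold for some $M$ whenever $\rho$ is bounded above and away from zero. They also hold, with $M$ independent of the size of $D$, if $D$ is a cuboid with edges of length at least one and $\rho e^{x_3}$ lies between two fixed positive constants. For (A3), note that by \eqref{eq:mom} the directions with $\Omega_3\le-1/2$ have measure at least $1/18$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $M$, and $\asymp$ denotes two-sided bounds with such constants. Functions are real, except in statements about eigenvalues and eigenvectors. Let
\[
w(\nu)=\frac1{1+\nu^2},\qquad \ell(x,\nu)=\frac1{\tau\rho(x)w(\nu)} .
\]
For $X\in\R$, the ratio $(1+\nu^2)/(a^2+(\nu-X)^2)$ lies between $c(1+X^2)^{-1}$ and $C(1+X^2)$, and it tends to one as $|\nu|\to\infty$. Averaging over $X=U\cdot\Omega$ gives
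\begin{equation}\label{eq:phi}
\phi\asymp w,\qquad \chi\asymp1/\ell,\qquad \nu^2\phi\to a/\pi\quad\text{uniformly in $x,\Omega$ as }|\nu|\to\infty .
\end{equation}
Thus $\ell$ is comparable to the mean free path.

We work in $\HH=L^2(\chi\,dx\,d\Omega\,d\nu)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We also use $(\cdot,\cdot)_0=\tau^{-1}(\cdot,\cdot)$ and its norm $\|\cdot\|_0$. The map $P$ is the orthogonal projection of $\HH$ onto the functions of $x$ alone, on which $\|\cdot\|_0$ is the norm of $L^2(D,\rho\,dx)$. Let $T=\chi^{-1}\Omega\cdot\nabla$, with domain
\[
\operatorname{dom}T=\{u\in\HH:\ Tu\in\HH,\ u=0\text{ on }\Gamma_-\}.
\]
The formal solution operator is $\Lambda=(\Id+T)^{-1}$, and \eqref{eq:RT} becomes
\[
AI=\Lambda t,\qquad A=\Id-\Lambda\Sigma .
\]
Write $\|u\|_\pm^2=\int_{\Gamma_\pm}|\Omega\cdot n|u^2\,dS\,d\Omega\,d\nu$. Green's formula gives $2(Tu,u)=\|u\|_+^2$, so that
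\begin{equation}\label{eq:green}
\|g\|^2=\|u\|^2+\|Tu\|^2+\|u\|_+^2\qquad\text{for }u=\Lambda g .
\end{equation}
In particular, $\Lambda$ and $\Id-\Lambda$ are contractions. The adjoint $\Lambda^*$ is obtained by integrating along each ray in the opposite sense.

\section{Discretization and operator assembly}\label{sec:disc}
\subsection{Discrete spaces}
For the discrete problem, let $D$ be a polyhedron, with a shape-regular simplicial mesh of size $h\le1$. In frequency we take finitely many adjacent intervals (bins) $F_i$ with
\[
|F_i|\le M\big(1+\operatorname{dist}(0,F_i)\big).
\]
Let $\VV_N$ be the space of functions $v(x,\nu)$ that are continuous Lagrange finite elements in $x$, polynomials in $\nu$ on each bin, and zero outside the bins. No continuity in $\nu$ is imposed. Both degrees are at least one. We enlarge $M$ so that it bounds the degrees and the shape-regularity constant. The intensity is sought in $X_N=\VV_N\otimes L^2(d\Omega)$. For discrete ordinates, this space has dimension $N=N_sN_\nu N_\Omega$.

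\subsection{Global operator}
With $\Pi_N$ the orthogonal projection of $\HH$ onto $X_N$, we define on $X_N$
\[
\Lambda_N=\Pi_N\Lambda,\qquad \Sigma_N=\Pi_N\Sigma,\qquad A_N=\Id-\Lambda_N\Sigma_N .
\]
This is the Galerkin counterpart of the long-characteristics scheme in \cite{source}. Rays are integrated exactly, and the return to the grid is by projection instead of interpolation. Throughout, we also allow $X_N=\HH$ on a general Lipschitz domain, in which case $A_N=A$.

\begin{definition}\label{def:res}
{\rm A family of discretizations, indexed by $\tau\to\infty$, is \emph{resolving} if $X_N=\HH$, or if $h\to0$ and the following holds for every $K>0$. The bins eventually cover $[-K\tau^{1/3},K\tau^{1/3}]$, and those that meet this interval have maximal length $o(\tau^{1/3})$. The angular measure may vary with $\tau$.}
\end{definition}
No relation between $h$ and $\tau$ is required, and the number of directions need not grow.

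\subsection{Preconditioner}
For functions of $(x,\nu)$ alone we introduce the symmetric form
\begin{equation}\label{eq:d}
d(v,z)=\int_\R\int_D\frac{\nabla v\cdot\nabla z}{3\av\chi}\,dx\,d\nu+\frac12\int_\R\int_{\partial D}vz\,dS\,d\nu+(Lv,z).
\end{equation}
It is the Eddington approximation with a Marshak boundary term, and it involves only the angular average of the redistribution function. Let $\VV$ be the space of such $v\in\HH$ with $d(v,v)<\infty$. When $X_N=\HH$, we put $\VV_N=\VV$. In the finite element case, the preconditioner $B_N:X_N\to X_N$ is
\begin{equation}\label{eq:B}
B_Ng=g+v_g,\qquad v_g\in\VV_N,\qquad d(v_g,z)=(g,z)\quad\text{for all }z\in\VV_N .
\end{equation}
Applying it requires one symmetric positive definite solve of size $N_sN_\nu$, with no angular variable.

\section{Spectral analysis}\label{sec:spec}
Section~\ref{sec:prel} shows that a function with small energy
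\[
E(u)=(Lu,u)+\|Tu\|^2+\|u\|_+^2,\qquad u\in\operatorname{dom}T,
\]
is close to an isotropic function that varies slowly in space and frequency. Section~\ref{sec:res} draws the consequences for $A_N$.

\subsection{Preliminaries}\label{sec:prel}
The kernel of $\KK$ is symmetric, positive semidefinite and at least $3/4$. By \eqref{eq:mom}, $\KK1=1$. Moreover, $\KK$ annihilates odd functions. It follows that
\begin{equation}\label{eq:var}
\tfrac34\av{|g-\av g|^2}\le\av{g\,(\Id-\KK)g}\le\av{|g-\av g|^2}.
\end{equation}
Hence $S_{\rm II}$, $S_{\rm C}$, $\Sigma$ and $L$ are self-adjoint, with spectra in $[0,1]$. At a fixed $x$, let $e$, $e_{\rm II}$ and $e_{\rm C}$ be the forms of $L$, $\Id-S_{\rm II}$ and $\Id-S_{\rm C}$ in $(\cdot,\cdot)_\phi$. We abbreviate $e(f)=e(f,f)$, and similarly for the others.

\begin{lemma}\label{lem:local}
Fix $x$. For $f=f(\Omega,\nu)$ with $\|f\|_\phi<\infty$, let $m_j=\int_j^{j+1}\av f\,d\nu$, $j\in\mathbb Z$.
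\begin{enumerate}
\item[(a)] We have
\[
\sum_j w(j)\Big(\int_j^{j+1}\av{|f-m_j|^2}\,d\nu+|m_{j+1}-m_j|^2\Big)\le Ce(f).
\]
In particular, $\int w\av{|f-\av f|^2}\,d\nu\le Ce(f)$ and $|m_j-m_0|^2\le C|j|^3e(f)$.
\item[(b)] $e(f)\ge\frac34e_{\rm II}(f)$, $\ e(f)\ge\epsilon\|f\|_\phi^2$, and $e(f)\ge\frac34\beta\|f-Pf\|_\phi^2$.
\item[(c)] Let $R\ge1$, and let $z=z(\nu)$ satisfy $|z|\le1$, $|z'|\le1/R$, and $z'=0$ on $[-\delta R,\delta R]$. Then $e(z)\le\epsilon+C_\delta(R^{-3}+\beta R^{-1})$.
\end{enumerate}
\end{lemma}
\begin{pf}
We start with (b). We have $e_{\rm C}(f)=\E\av{|\hat f-\E\hat f|^2}+\av{\E\hat f\,(\Id-\KK)\E\hat f}$. By \eqref{eq:var}, this lies between $\frac34\|f-Pf\|^2_\phi$ and $\|f-Pf\|_\phi^2$. Also, $e_{\rm II}(f)=e_{\rm II}(f-Pf)\le\|f-Pf\|_\phi^2$. The form $e(f)$ is the convex combination of $\|f\|_\phi^2$, $e_{\rm II}(f)$ and $e_{\rm C}(f)$ with weights $\epsilon$, $(1-\epsilon)(1-\beta)$ and $(1-\epsilon)\beta$. This gives (b).

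For (a), \eqref{eq:var} gives
\[
e_{\rm II}(f)\ge\tfrac38\,\E\iint|\hat f(\Omega)-\hat f(\Omega')|^2\,d\Omega\,d\Omega' .
\]
Call two directions compatible if $|\Omega\cdot\Omega'|\le\sqrt3/2$. For compatible directions, the Gaussian vector $(U\cdot\Omega,U\cdot\Omega')$ has density at least $c$ on $[-2,2]^2$. The event $\xi\in(j,j+1)$ has probability at least $cw(j)$. With $Z_j=\mathbb S^2\times(j,j+2)$ and $r=(\Omega,\nu)$, we obtain
\[
\sum_jw(j)\iint_{Z_j\times Z_j}\mathbf 1_{\{\Omega,\Omega'\text{ compatible}\}}|f(r)-f(r')|^2\,dr\,dr'\le Ce(f).
\]
By \eqref{eq:mom} and Chebyshev's inequality, the directions incompatible with a given one have measure at most $4/9$. Any two directions are thus both compatible with a set of measure at least $1/9$. The triangle inequality through this set removes the indicator, at the price of a constant. The resulting double integral is a multiple of the variance of $f$ on $Z_j$, which controls both terms in (a). The bound on $m_j-m_0$ follows from the Cauchy--Schwarz inequality.

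For (c), we have
\[
e_{\rm II}(z)\le\E\av{|z(\xi+U\cdot\Omega)-z(\xi)|^2}\le R^{-2}\,\E\big[|U|^2\mathbf 1_{\{|\xi|+|U|\ge\delta R\}}\big]\le C_\delta R^{-3},
\]
and $e_{\rm C}(z)\le\|z-z(0)\|_\phi^2\le C_\delta R^{-1}$.
\end{pf}

Applying (A4) to $\varphi^2$ gives a trace inequality. If $\lambda(x)>0$ and $\varphi$ vanishes where $\lambda>K$, then
\begin{equation}\label{eq:trace}
\int_{\partial D}\varphi^2\le C_K\int_{\mathcal O}\big(\lambda^{-1}\varphi^2+\lambda|\nabla\varphi|^2\big).
\end{equation}
The next lemma is a velocity averaging estimate in the spirit of \cite{glps}. It uses only the second moments \eqref{eq:mom}, and so it holds for discrete ordinates.

\begin{lemma}\label{lem:avg}
For each $u\in\operatorname{dom}T$ there is $v\in\VV$, vanishing where $\ell>M$, such that
\[
\|u-v\|^2+d(v,v)\le CE(u).
\]
\end{lemma}
\begin{pf}
Fix $\nu$, and set
\[
\mathcal N=\int_D\av{\ell^{-1}|u-\av u|^2+\ell|\Omega\cdot\nabla u|^2}\,dx+\int_{\partial D}\av{(\Omega\cdot n)_+u^2}\,dS .
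\]
By Lemma~\ref{lem:local}(a) and \eqref{eq:phi}, $\int\mathcal N\,d\nu\le CE(u)$. Since $(Lv,v)\le2(Lu,u)+2\|u-v\|^2$, it suffices to construct $v$, measurably in $\nu$, with
\begin{equation}\label{eq:goal}
\int_D\big(\ell^{-1}|\av u-v|^2+\ell|\nabla v|^2\big)+\int_{\partial D}v^2\le C\mathcal N .
\end{equation}

\emph{Thin region.} Along each chord of $D$, let $\vartheta$ be the integral of $1/\ell$ from the entry point, where $u$ vanishes. The one-dimensional Poincar\'e inequality in the variable $\vartheta$ gives
\[
\int_{\{\vartheta\le M^2\}}\ell^{-1}u^2\,dx\,d\Omega\le M^4\mathcal N .
\]
If $\ell(x)\ge1/M$, then by (A3) we have $\vartheta(x,\Omega)\le M^2$ on a set of directions of measure at least $1/M$. Integrating $\av u^2\le2u^2+2|u-\av u|^2$ over this set yields
\begin{equation}\label{eq:thin}
\int_{D\cap\{\ell\ge1/M\}}\ell^{-1}\av u^2\le C\mathcal N .
\end{equation}

\emph{Thick region.} Extend $u$ by zero. In the sense of distributions on $\R^3$, its directional derivative is $\mathbf 1_D\,\Omega\cdot\nabla u-(\Omega\cdot n)_+u\,dS$. Multiplying by $3\Omega$ and averaging gives
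\begin{equation}\label{eq:grad}
\nabla\av u=g-\dv H-b\,dS,
\end{equation}
where
\[
g=3\cdot\mathbf 1_D\av{\Omega\,\Omega\cdot\nabla u},\qquad H=3\av{\Omega\otimes\Omega\,(u-\av u)},\qquad b=3\av{\Omega(\Omega\cdot n)_+u}.
\]
Let $\varrho_r$, $0<r\le1$, be a standard radial mollifier supported in the ball of radius $r$. By Newton's theorem, $K_r=\nabla\Delta^{-1}(\delta_0-\varrho_r)$ is supported in the same closed ball. We have
\[
\av u-\varrho_r*\av u=K_r*\nabla\av u,\qquad r\nabla(\varrho_r*\av u)=r\varrho_r*\nabla\av u .
\]
Each of the kernels $K=K_r$ and $K=r\varrho_r$ has Fourier transform bounded by $Cr/(1+r|\zeta|)$. Hence, in $L^2(\R^3)$,
\[
\|K*g\|_{L^2}\le Cr\|g\|_{L^2},\quad \|K*\dv H\|_{L^2}\le C\|H\|_{L^2},\quad \|K*(b\,dS)\|_{L^2}\le Cr^{1/2}\|b\|_{L^2(\partial D)} .
\]
The last bound follows by duality from \eqref{eq:trace} with $\lambda=r$.

Let $O_j$ be the unit balls centered at the points $x_j\in\mathbb Z^3$, and let $\ell_j=\ell(x_j)$. Put $v_j=\varrho_{\ell_j}*\av u$ if $\ell_j\le1$, and $v_j=0$ otherwise. In the first case, $v_j$ on $O_j$ involves only the data \eqref{eq:grad} in the doubled ball, where $\ell\asymp\ell_j$ by (A2). In the second case, $\ell\ge1/M$ on $O_j$ and \eqref{eq:thin} applies. Summing over $j$,
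\[
\sum_j\int_{O_j}\big(\ell^{-1}|\av u-v_j|^2+\ell|\nabla v_j|^2\big)\le C\mathcal N .
\]

\emph{Gluing.} Let $v=\sum_j\zeta_jv_j$, where $\{\zeta_j\}$ is a partition of unity subordinate to $\{O_j\}$ with $|\nabla\zeta_j|\le C$. Then $v$, and hence $\nabla v$, vanishes a.e.\ where $\ell>M$. Elsewhere $\ell\le M^2\ell^{-1}$, and
\[
\nabla v=\sum_j\zeta_j\nabla v_j+\sum_j(v_j-\av u)\nabla\zeta_j .
\]
This proves the bound on the volume term in \eqref{eq:goal}, even with the integral taken over $\R^3$. Outside $D$ we have $\av u=0$. So \eqref{eq:trace} on $\mathcal O=\R^3\setminus\overline D$, with $\lambda=\ell$, bounds the boundary term.
\end{pf}

From now on, $\eta=\tau^{-1/3}$. For $u\in\HH$, the functions $m_j(x)$ are those of Lemma~\ref{lem:local}. For an integer $R\ge1$, we set $u^R=R^{-1}\int_R^{2R}\av u\,d\nu$.

\begin{lemma}\label{lem:poinc}
Let $\tau\ge1$ and $u\in\operatorname{dom}T$. With constants that also depend on $D$ and $\rho$,
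\begin{gather}
\int\ell u^2\,dx\,d\Omega\,d\nu\le CE(u),\qquad \|u^R-m_0\|_0^2\le C(R\eta)^3E(u),\label{eq:p1}\\
\|u-m_0\|_0^2\le C\eta E(u),\qquad \|u\|_0^2\le CE(u).\label{eq:p2}
\end{gather}
\end{lemma}
\begin{pf}
We now have $\ell\asymp\eta^3(1+\nu^2)$ and $\int_De(u)\,dx\le C\eta^3E(u)$. The first bound in \eqref{eq:p1} is the Poincar\'e inequality along chords. The second follows from $|m_j-m_0|^2\le C|j|^3e(u)$.

Take $R=\lceil1/\eta\rceil$. The first bound gives $\|u^R\|_0^2\le CE(u)$, and therefore $\|m_0\|_0^2\le CE(u)$. By Lemma~\ref{lem:local}(a), the frequencies $|\nu|\le R$ contribute at most $CR^2\eta^3E(u)$ to $\|u-m_0\|_0^2$. For $|\nu|>R$ we have $w\le C\eta\ell$, and $\int_{|\nu|>R}w\le C\eta$. These frequencies thus contribute at most $C\eta E(u)$.
\end{pf}

\begin{lemma}\label{lem:energy}
For $f\in X_N$ and $u=\Lambda\Sigma_Nf$,
\[
(Lf,f)+\|f-u\|^2+E(u)\le C\,(A_Nf,f).
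\]
\end{lemma}
\begin{pf}
We have $2(A_Nf,f)=2(f-u,f)=\|f\|^2-\|u\|^2+\|f-u\|^2$. By \eqref{eq:green}, this equals
\[
\|f\|^2-\|\Sigma_Nf\|^2+\|Tu\|^2+\|u\|_+^2+\|f-u\|^2 .
\]
It remains to note that $\|\Sigma_Nf\|^2\le\|\Sigma f\|^2\le(\Sigma f,f)$ and $(Lu,u)\le2(Lf,f)+2\|f-u\|^2$.
\end{pf}

Lemmas~\ref{lem:poinc} and~\ref{lem:energy} give $(A_Nf,f)\ge c\tau^{-1}\|f\|^2$ for $\tau\ge1$, with $c$ depending also on $D$ and $\rho$. In particular, $A_N$ is invertible, even without absorption.

\subsection{Theoretical results}\label{sec:res}
We first define the limit problem. Let $\epsilon_0,\beta_0\ge0$ be bounded measurable functions on $D$, and let $\kappa=\rho a/\pi$. The limit frequency variable is $s=\nu^3/(3\tau)$. For $J,\Psi\in H^1_0(D\times\R)$, write $J_0=J(\cdot,0)$ and $\Psi_0=\Psi(\cdot,0)$, and set
\begin{align}
\bb(J,\Psi)={}&\int_\R\int_D\Big[\frac{\nabla J\cdot\nabla\Psi}{3\kappa}+\kappa\theta\,\partial_sJ\,\partial_s\Psi+\frac13V\cdot\big(\partial_sJ\,\nabla\Psi-\partial_s\Psi\,\nabla J\big)\Big]dx\,ds\nonumber\\
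&+\int_\R\int_D\frac{\kappa\beta_0}{|3s|^{4/3}}(J-J_0)(\Psi-\Psi_0)\,dx\,ds+\int_D\rho\epsilon_0J_0\Psi_0\,dx .\label{eq:b}
\end{align}
Here $\nabla$ acts on $x$ only. The form is bounded, because $\|J(\cdot,s)-J_0\|_{L^2(D)}^2\le C\min(|s|,1)\|J\|^2_{H^1}$. It is coercive, because the velocity term is skew. So for each $q\in L^2(D)$ there is a unique $J\in H^1_0(D\times\R)$ with
\begin{equation}\label{eq:limit}
\bb(J,\Psi)=\int_D\rho\,q\,\Psi_0\,dx\qquad\text{for all }\Psi\in H_0^1(D\times\R).
\end{equation}
We define $\GG q=J_0$. This operator is compact on $L^2(D,\rho\,dx)$, since $J_0$ is bounded in $H^{1/2}(D)$. It is self-adjoint, since $\bb(J,\Psi)=\bb(\check\Psi,\check J)$ with $\check J(x,s)=J(x,-s)$. It is positive definite, since $\int\rho q\,\GG q=\bb(J,J)$. We denote its eigenvalues by $1/\lambda_j$, with $0<\lambda_1\le\lambda_2\le\cdots\to\infty$.

\begin{theorem}\label{th:limit}
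Fix $D,\rho,a,\theta,V,W$ as in Section~\ref{sec:model}. Let $\epsilon=\epsilon_0\tau^{-1}$ and $\beta=\beta_0\tau^{-2/3}$, and let $\tau\to\infty$ along a resolving family of discretizations.
\begin{enumerate}
\item[(a)] In the operator norm of $\HH$,
\[
\big\|(\tau A_N)^{-1}\Pi_N-\GG P\big\|\to0 .
\]
\item[(b)] Let $q\in L^2(D)$, let $f=(\tau A_N)^{-1}\Pi_Nq$, and let $J$ solve \eqref{eq:limit}. Then $\av f(x,\tau^{1/3}y)\rightharpoonup J(x,y^3/3)$ in $L^2(D\times(-K,K))$ for every $K$.
\item[(c)] Suppose in addition that $X_N=\HH$, so that $u=f-q/\tau$ solves \eqref{eq:RT} with $t=(1-\epsilon)q/\tau$. Then the emergent spectrum converges: for each $\Psi\in C_c^\infty(\R)$ that is constant near zero,
\[
\int_{\Gamma_+}(\Omega\cdot n)\,u\,\Psi\Big(\frac{\nu^3}{3\tau}\Big)dS\,d\Omega\,d\nu\to\Psi(0)\int_D\rho q\,dx-\bb(J,\Psi),
\]
where $\bb(J,\Psi)$ is given by formula \eqref{eq:b}.
\end{enumerate}
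\end{theorem}
\begin{pf}
Constants in this proof may depend on the fixed medium and on test functions, but not on $\tau$ or $N$. Take any sequence $\tau\to\infty$ and any $q=q_\tau\in\HH$ with $\|q\|_0\le1$. We pass to subsequences freely, and assume that $Pq\rightharpoonup q_*$ in $L^2(D)$. Put
\[
f=(\tau A_N)^{-1}\Pi_Nq,\qquad u=\Lambda\Sigma_Nf .
\]
Since $\GG$ is compact, $\GG Pq\to\GG q_*$. Statement (a) thus follows once we show that $\|f-\GG q_*\|_0\to0$ along a subsequence.

\emph{Step 1: bounds and compactness in the core.} We have $(A_Nf,f)=(q,f)_0\le\|f\|_0$. Lemmas~\ref{lem:poinc} and~\ref{lem:energy} then give $\|f\|_0^2\le C\|f\|_0$. With $v$ from Lemma~\ref{lem:avg}, it follows that
\begin{equation}\label{eq:apriori}
(Lf,f)+\|f-u\|^2+E(u)+\|u-v\|^2+d(v,v)\le C .
\end{equation}
Let $m_j$ be the frequency averages of $u$. Fix $\delta>0$, and let $R=\lceil\delta/\eta\rceil$. On $[R,2R]$ we have $\ell\asymp R^2\eta^3$. Hence \eqref{eq:apriori} and \eqref{eq:p1} give
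\[
\|\nabla v^R\|_{L^2(D)}^2\le C\delta^{-3},\qquad \|u^R-v^R\|_0^2\le CR\eta^3\to0,\qquad \|u^R-m_0\|_0^2\le C(\delta+\eta)^3 .
\]
Also, $m_0$ is bounded in $L^2(D)$. By Rellich's theorem, and since $\delta$ is arbitrary, the sequence $m_0$ is relatively compact in $L^2(D)$. Let $J_0$ be its limit along a subsequence. By \eqref{eq:p2} and \eqref{eq:apriori},
\begin{equation}\label{eq:core}
\|f-m_0\|_0\to0,\qquad \|f-J_0\|_0\to0 .
\end{equation}

\emph{Step 2: weak limits in the wings.} Set $y=\eta\nu$, and let a tilde denote a function expressed in the variable $y$. Let $\tilde m(x,y)$ be piecewise linear in $y$, with the value $m_j(x)$ at $y=j\eta$. Rescaling \eqref{eq:apriori}, \eqref{eq:p1} and Lemma~\ref{lem:local}(a) gives
\begin{gather}
\iint\frac{\av{|\tilde u-\tilde m|^2+|\tilde u-\tilde f|^2+|\tilde u-\tilde v|^2}}{\eta^2+y^2}\,dx\,dy\le C\eta^2,\label{eq:w1}\\
\iint\Big[\frac{|\partial_y\tilde m|^2}{\eta^2+y^2}+y^2\av{\tilde u^2}+y^2|\nabla\tilde v|^2\Big]dx\,dy\le C,\qquad \int_\R\int_{\partial D}\tilde v^2\,dS\,dy\le C\eta .\label{eq:w2}
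\end{gather}
Since $\tilde m(\cdot,0)=m_0$, the sequence $\tilde m$ is bounded in $H^1_{\rm loc}(\R;L^2(D))$. Therefore $\tilde m$, $\tilde v$, $\av{\tilde u}$ and $\av{\tilde f}$ are bounded in $L^2_-:=L^2((1+y^2)^{-1}dx\,dy)$. Along a subsequence they have a common weak limit $J$, and $J(\cdot,0)=J_0$.

By \eqref{eq:w2} and lower semicontinuity,
\[
\iint\big(y^{-2}|\partial_yJ|^2+y^2J^2+y^2|\nabla J|^2\big)\,dx\,dy<\infty,
\]
and $J(\cdot,y)$ has zero trace on $\partial D$ for a.e.\ $y$. As $J$ is continuous in $y$ with values in $L^2(D)$, this means that $J\in H_0^1(D\times\R)$ as a function of $(x,s)$, where $s=y^3/3$.

By \eqref{eq:w1}, the fluxes $\eta^{-1}\av{\Omega\tilde u}$ and $\eta^{-1}\av{\Omega\tilde f}$ are also bounded in $L^2_-$. Let $F$ and $F'$ be their weak limits.

\emph{Step 3: the limit of the scattering term.} Let $\Psi(x,y)$ and the vector field $\Xi(x,y)$ be smooth on $\overline D\times\R$ and compactly supported in $y$. Assume that $\partial_y\Psi=0$ and $\Xi=0$ near $y=0$. We use the test function
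\[
\psi(x,\Omega,\nu)=\Psi(x,\eta\nu)+\eta\,\Omega\cdot\Xi(x,\eta\nu),
\]
which satisfies $\|\psi-\Psi_0\|_0\to0$. We claim that
\begin{align}
(Lf,\psi)\to{}&\iint\frac{\kappa}{y^2}\Big[\theta\,\partial_yJ\,\partial_y\Psi+\big(F'+\tfrac13V\partial_yJ\big)\cdot\big(V\partial_y\Psi+\Xi\big)\Big]dx\,dy\nonumber\\
&+\iint\frac{\kappa\beta_0}{y^2}(J-J_0)(\Psi-\Psi_0)\,dx\,dy+\int_D\rho\epsilon_0J_0\Psi_0\,dx .\label{eq:coll}
\end{align}
The absorption part of $(Lf,\psi)$ is $(\epsilon_0f,\psi)_0$, which converges to the last term by \eqref{eq:core}. In the other two parts, the factors $1-\epsilon$ and $1-\beta$ tend to one uniformly.

For the $R_{\rm II}$ part, substitute $\xi=y/\eta$. With $\E$ now acting on $U$ only,
\[
\tau\rho\,e_{\rm II}(f,\psi)=\int_\R\omega_\eta\,\E\av{Z\,(\Id-\KK)Y_\eta}\,dy,\qquad \omega_\eta=\frac{\kappa}{y^2+\eta^2a^2},
\]
where
\[
Z=\frac{\tilde f(\Omega,y+\eta U\cdot\Omega)-\av{\tilde f(\Omega,y+\eta U\cdot\Omega)}}{\eta},\qquad
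Y_\eta=\frac{\tilde\psi(\Omega,y+\eta U\cdot\Omega)-\Psi(y)}{\eta}.
\]
By \eqref{eq:var}, Lemma~\ref{lem:local}(b) and \eqref{eq:apriori}, we have $\iint\omega_\eta\E\av{Z^2}\,dx\,dy\le C$. Let $Y=\Omega\cdot(U\partial_y\Psi+\Xi)$. Then $|Y_\eta-Y|\le C\eta(1+|U|)^2$, while $\int\omega_\eta\,dy=\rho/\eta$. After integration over $D$, replacing $Y_\eta$ by $Y$ therefore costs $O(\eta^{1/2})$.

Since $Y$ is odd in $\Omega$, we have $\KK Y=0$, and the angular mean in $Z$ drops out. A shift in $y$ leaves us with
\[
\eta^{-1}\iint\Big\langle\tilde f(\Omega,y)\;\E\big[(\omega_\eta Y)(y-\eta U\cdot\Omega)\big]\Big\rangle\,dx\,dy .
\]
The function $Y$ is supported in a compact set of $y$ that excludes zero, and $U$ has Gaussian tails. Taylor's formula thus gives
\[
\E\big[(\omega_\eta Y)(y-\eta U\cdot\Omega)\big]=\omega_\eta\,\Omega\cdot(V\partial_y\Psi+\Xi)-\eta\,\partial_y\big(\omega_\eta\E[(U\cdot\Omega)Y]\big)+O(\eta^2)
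\]
in $L^2((1+y^2)dy)$, uniformly in $x$ and $\Omega$. The first term produces the contribution of $F'$ in \eqref{eq:coll}. In the second, \eqref{eq:w1} allows us to replace $\tilde f$ by $\av{\tilde f}$, and by \eqref{eq:mom}
\[
\av{\E[(U\cdot\Omega)Y]}=\theta\,\partial_y\Psi+\tfrac13V\cdot(V\partial_y\Psi+\Xi).
\]
Passing to the limit and integrating by parts in $y$ gives the first line of \eqref{eq:coll}.

The CRD part is $\int_D\rho\beta_0\eta^{-1}e_{\rm C}(f-m_0,g)\,dx$, with $g=\psi-\Psi_0$. The function $g$ is bounded and vanishes for $|\nu|\le c/\eta$, so that $|\E\hat g|\le C\eta$. The term containing $S_{\rm C}$ is therefore $O(\|f-m_0\|_0)$, and it tends to zero. What remains is
\[
\iint\beta_0\av{\rho\eta^{-2}\tilde\phi\,\tilde g\,(\tilde f-m_0)}\,dx\,dy .
\]
By \eqref{eq:phi} and dominated convergence, $\rho\eta^{-2}\tilde\phi\tilde g\to\kappa y^{-2}(\Psi-\Psi_0)$ in $L^2((1+y^2)dx\,dy)$, uniformly in $\Omega$. This completes the proof of \eqref{eq:coll}.

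\emph{Step 4: the discrete equations.} We have $f-\Pi_Nu=\tau^{-1}\Pi_Nq$ and $Tu=\Sigma_Nf-u$. Hence
\begin{equation}\label{eq:weak}
(Tu,\psi_N)+(Lf,\psi_N)=(f-u,\psi_N)=(q,\psi_N)_0\qquad\text{for all }\psi_N\in X_N .
\end{equation}
Assume now that $\Psi$ and $\Xi$ also vanish near $\partial D$. If $X_N=\HH$, take $\psi_N=\psi$. Otherwise, define $\psi_N$ by replacing $\Psi$ and $\Xi$ with their continuous interpolants, piecewise linear in $x$ and in $\nu$. Then $\psi_N-\psi=z+z'$, where $z$ is the error in $\Psi$ and $z'$ is the error in $\eta\,\Omega\cdot\Xi$.

By Definition~\ref{def:res}, the functions $\tilde z$, $\nabla\tilde z$, $\partial_y\tilde z$ and $\eta^{-1}\tilde z'$ tend to zero uniformly, and they are supported in a fixed compact set of $y$. Moreover, $\partial_y\tilde z$ and $\tilde z'$ vanish in a fixed neighborhood of $y=0$, and $z=0$ on $\partial D$. Consequently $\|z\|_0\to0$ and $\|z'\|\to0$. Lemma~\ref{lem:local}(c) with $R=1/\eta$ shows that $d(z,z)\to0$ as well. Finally,
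\[
|(Tu,z)|=\Big|\int(u-\av u)\,\Omega\cdot\nabla z\Big|\le CE(u)^{1/2}d(z,z)^{1/2}\to0 .
\]
Together with \eqref{eq:apriori}, these bounds give
\begin{equation}\label{eq:weak2}
(Tu,\psi)+(Lf,\psi)=(q,\psi)_0+o(1)\to\int_D\rho\,q_*\Psi_0\,dx .
\end{equation}
If $\Psi=0$, then $z=0$, and the second equality in \eqref{eq:weak} also gives $(f-u,\psi)\to0$. By \eqref{eq:phi} and \eqref{eq:w1}, this limit is $\iint\kappa y^{-2}(F'-F)\cdot\Xi$. Hence $F'=F$.

\emph{Step 5: identification.} Integration by parts gives
\[
(Tu,\psi)=-\iint\Big[\eta^{-1}\av{\Omega\tilde u}\cdot\nabla\Psi+\av{\tilde u\,\Omega\cdot\nabla(\Omega\cdot\Xi)}\Big]\to\iint\Big[-F\cdot\nabla\Psi+\tfrac13\nabla J\cdot\Xi\Big].
\]
We insert this and \eqref{eq:coll} in \eqref{eq:weak2}. Taking $\Psi=0$ yields
\[
F=-\frac{y^2}{3\kappa}\nabla J-\frac13V\partial_yJ .
\]
Next we take $\Xi=0$, substitute this expression for $F$, and change variables to $s=y^3/3$. The result is $\bb(J,\Psi)=\int\rho q_*\Psi_0$. Functions in $C_c^\infty(D\times\R)$ that are independent of $s$ near $s=0$ are dense in $H_0^1(D\times\R)$, and they are admissible above. So $J$ solves \eqref{eq:limit} with source $q_*$, and $J_0=\GG q_*$. With \eqref{eq:core}, this proves (a).

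For fixed $q$ the limit $J$ is unique, so the whole family converges, which proves (b). For (c), we use \eqref{eq:weak} with $\psi_N=\Psi(\nu^3/(3\tau))$. Then $(Tu,\psi_N)$ is the boundary integral in the statement. By \eqref{eq:coll} and the formula for $F=F'$, we have $(Lf,\psi_N)\to\bb(J,\Psi)$.
\end{pf}

\begin{remark}
{\rm The proof never expands the intensity in the line core. The core enters only through the bound $|m_j-m_0|^2\le C|j|^3e(u)$, which forces continuity of $J$ across $s=0$. This is why the failure of the diffusion approximation in the core does not affect the limit. The dipole coefficient $W$ and the angular quadrature do not affect it either.}
\end{remark}

\begin{corollary}\label{cor:eig}
Under the assumptions of Theorem~\ref{th:limit}, let $K>0$ differ from all $\lambda_j$. For large $\tau$, the spectrum of $A_N$ in the disk $|z|\le K/\tau$ consists of exactly $\#\{j:\lambda_j<K\}$ eigenvalues, counted with algebraic multiplicity. They have the form $\lambda_j/\tau+o(1/\tau)$. Moreover, $\|A_N^{-1}\|=(1+o(1))\,\tau/\lambda_1$.
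\end{corollary}
\begin{pf}
The operator $\GG P$ is self-adjoint, and its nonzero eigenvalues $1/\lambda_j$ do not depend on $\tau$. A perturbation of norm $o(1)$ keeps the spectrum within distance $o(1)$ of that of $\GG P$. It also preserves the ranks of the Riesz projections on small circles around these eigenvalues \cite[Ch.~IV]{kato}. The nonzero spectrum of $(\tau A_N)^{-1}\Pi_N$ is that of $(\tau A_N)^{-1}$.
\end{pf}

\begin{corollary}\label{cor:gmres}
Under the assumptions of Theorem~\ref{th:limit}, for every fixed $k$,
\[
\sup_{b\ne0}\ \min_{\deg p\le k,\ p(0)=1}\frac{\|p(A_N)b\|}{\|b\|}\to1,
\]
where $b$ ranges over the complexification of $X_N$. Thus $k$ steps of unpreconditioned GMRES give no uniform reduction of the residual.
\end{corollary}
\begin{pf}
We use the interpolation argument known for normal matrices \cite{liesen}. Choose $k+1$ distinct values among the $\lambda_j$. Let $z_0,\dots,z_k$ be corresponding eigenvalues of $A_N$, with unit eigenvectors $f_0,\dots,f_k$. By Theorem~\ref{th:limit}, these are approximate eigenvectors of $\GG P$ for distinct eigenvalues, so they are asymptotically orthogonal.

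Let $l_i$ be the Lagrange polynomials for the nodes $z_i$, let $\Theta=\sum_i|l_i(0)|$, and take $b=\sum_i|l_i(0)|^{1/2}f_i$. Since $1=\sum_il_i(0)p(z_i)$, the Cauchy--Schwarz inequality gives $\sum_i|l_i(0)||p(z_i)|^2\ge1/\Theta$. Hence $\|p(A_N)b\|\ge(1-o(1))\|b\|/\Theta$ for all admissible $p$. Since $\lambda_j\to\infty$, the chosen values can have arbitrarily large successive ratios, and then $\lim\Theta$ is arbitrarily close to one.
\end{pf}

We now show that the diffusion form \eqref{eq:d} captures all the slow modes, and not only those of Corollary~\ref{cor:eig}. For $f\in X_N$, define
\[
\tn f^2=\inf_{v\in\VV_N}\big(\|f-v\|^2+d(v,v)\big).
\]

\begin{theorem}\label{th:prec}
Assume (A1)--(A4). There are constants $c_*,C_*>0$, depending only on $M$, such that
\begin{equation}\label{eq:equiv}
(A_Nf,f)\ge c_*\tn f^2,\qquad |(A_Nf,g)|\le C_*\tn f\,\tn g\qquad\text{for all }f,g\in X_N .
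\end{equation}
This holds for all $\tau>0$, all measurable $\epsilon,\beta$ with values in $[0,1]$, and all discretizations of Section~\ref{sec:disc}. In the finite element case, GMRES applied to $A_NB_N$ in the inner product $(B_N\cdot,\cdot)$ satisfies, with or without restarts,
\[
\|r_k\|_{B_N}\le\big(1-c_*^2/C_*^2\big)^{k/2}\|r_0\|_{B_N}.
\]
\end{theorem}
\begin{pf}
\emph{Lower bound.} Let $u=\Lambda\Sigma_Nf$. Lemmas~\ref{lem:avg} and~\ref{lem:energy} give $v\in\VV$, vanishing where $\ell>M$, with
\[
\|f-v\|^2+d(v,v)\le C(A_Nf,f).
\]
This settles the case $X_N=\HH$. Otherwise, let $Q_N$ be the tensor product of the binwise $L^2$ projection in $\nu$ with the Scott--Zhang projection \cite{scott} in $x$, defined by averages over full simplices. It is a projection onto $\VV_N$. On each product of a simplex and a bin, the $L^2$ norms of $Q_Nv$ and $\nabla Q_Nv$ are bounded by $C$ times those of $v$ and $\nabla v$, respectively, on the surrounding patch. On such a patch, $\ell$ varies by at most a factor $C$.

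For $v_N=Q_Nv$, it follows that
\[
\|f-v_N\|=\|Q_N(f-v)\|\le C\|f-v\|,\qquad \int\ell|\nabla v_N|^2\le C\int\ell|\nabla v|^2 .
\]
In addition, $(Lv_N,v_N)\le2(Lv,v)+2\|v-v_N\|^2$. The difference $v-v_N$ vanishes where $\ell>C$, so \eqref{eq:trace} with $\lambda=\ell$ bounds its boundary norm. Altogether, $\|f-v_N\|^2+d(v_N,v_N)\le C(A_Nf,f)$.

\emph{Upper bound.} Let $v,z\in\VV$, and put $v'=(\Id-\Lambda)v$. Then $\Omega\cdot\nabla v'+\chi v'=\Omega\cdot\nabla v$, with $v'=v$ on $\Gamma_-$. Multiplying by $v'$ and integrating gives
\[
\|v'\|^2+\|v'\|_+^2\le\|v\|_-^2+\int\chi^{-1}|\Omega\cdot\nabla v|^2\le Cd(v,v).
\]
The same argument applies to $\Id-\Lambda^*$. Since $v$ and $z$ are isotropic, $\av{z\,\Omega\cdot\nabla v}=0$. Therefore
\[
|(v',z)|=\Big|\int z\,\Omega\cdot\nabla v'\Big|=\Big|\int_{\Gamma_+\cup\Gamma_-}(\Omega\cdot n)v'z-\int v'\,\Omega\cdot\nabla z\Big|\le Cd(v,v)^{1/2}d(z,z)^{1/2}.
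\]
Now split $f=(f-v)+v$ and $g=(g-z)+z$, and use that $\Id-\Lambda$ and $L$ are contractions. Taking the infimum over $v,z\in\VV_N$, we find
\[
|((\Id-\Lambda)f,g)|\le C\tn f\,\tn g,\qquad \|(\Id-\Lambda^*)g\|\le C\tn g,\qquad \|Lf\|^2\le(Lf,f)\le2\tn f^2 .
\]
Since $\Sigma_Nf=f-\Pi_NLf$, we can write
\[
(A_Nf,g)=((\Id-\Lambda)f,g)+(Lf,g)-(\Pi_NLf,(\Id-\Lambda^*)g).
\]
Each term is bounded by $C\tn f\,\tn g$, which proves \eqref{eq:equiv}.

\emph{GMRES.} The operator $B_N$ is self-adjoint and $B_N\ge\Id$. For $f=B_Ng$, the infimum defining $\tn f$ is attained at $v=v_g$, by \eqref{eq:B}. So
\[
\tn f^2=\|g\|^2+(g,v_g)=(B_Ng,g),
\]
which is the usual additive Schwarz identity \cite{xu}. Thus \eqref{eq:equiv} states that, in the inner product $(B_N\cdot,\cdot)$, the operator $A_NB_N$ has coercivity constant $c_*$ and norm at most $C_*$. It follows that $\|\Id-c_*C_*^{-2}A_NB_N\|_{B_N}^2\le1-c_*^2/C_*^2$, and the residual bound follows as in \cite{elman}.
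\end{pf}

The last result describes the whole transition from PRD to CRD, including the regimes outside Theorem~\ref{th:limit}.

\begin{theorem}\label{th:cond}
Assume (A1)--(A4). Let $\tau\ge1$, let $\epsilon,\beta\in[0,1]$ be constant, and put
\[
\lambda_*=\epsilon+\beta^{3/4}\tau^{-1/2}+\tau^{-1}.
\]
Then $\|A_N^{-1}\|\le C/\lambda_*$ for every discretization of Section~\ref{sec:disc}, and $c/\lambda_*\le\|A^{-1}\|\le C/\lambda_*$. The constants depend only on $M$, $D$ and $\rho$.
\end{theorem}
\begin{pf}
For the upper bound, by Lemma~\ref{lem:energy} it suffices to show that $\lambda_*\|u\|^2\le CE(u)$ on $\operatorname{dom}T$. The terms $\epsilon$ and $\tau^{-1}$ are covered by Lemma~\ref{lem:local}(b) and \eqref{eq:p2}. The middle term matters only if $\beta\ge\tau^{-2/3}$. In that case $R=\tau^{1/2}\beta^{1/4}\ge1$, and $\chi\asymp\ell/\beta$ for $R\le\nu\le2R$. Lemma~\ref{lem:local}(b) gives $\beta\|u-Pu\|^2\le CE(u)$. Together with \eqref{eq:p1}, we obtain
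\[
R^{-1}\|Pu\|^2\le C\int_{\{R\le\nu\le2R\}}\chi\big(u^2+|u-Pu|^2\big)\le C\beta^{-1}E(u).
\]
Hence $\|u\|^2\le CR\beta^{-1}E(u)$, and $\beta/R=\beta^{3/4}\tau^{-1/2}$.

For the lower bound, let $R=\max(\tau^{1/3},\tau^{1/2}\beta^{1/4})$ and $v=\zeta(x)z(\nu/R)$. Here $0\ne\zeta\in C_c^\infty(D)$ is fixed, and $z$ is a smooth cutoff equal to one on $[-1,1]$. Then $\|v\|^2\asymp\tau$, and Lemma~\ref{lem:local}(c) gives
\[
d(v,v)\le C\tau\big(\epsilon+R^{-3}+\beta R^{-1}+R^3\tau^{-2}\big)\le C\lambda_*\|v\|^2 .
\]
Let $g=A^{-1}v$. By \eqref{eq:equiv}, we have $c_*\tn g^2\le\|A^{-1}\|\|v\|^2$ and $\|v\|^2=(Ag,v)\le C_*\tn g\,d(v,v)^{1/2}$. Combining these bounds yields $1\le C\lambda_*\|A^{-1}\|$.
\end{pf}

\section{Explicit examples}\label{sec:ex}
In this section we take $\epsilon=\beta=0$, and constant $a$ and $\theta$.

\subsection{Static medium}
Let $V=0$. Let $\mathcal L=-\rho^{-1}\dv(\rho^{-1}\nabla)$ on $L^2(D,\rho\,dx)$, with Dirichlet conditions and eigenvalues $\mu_j$. Expanding \eqref{eq:limit} in eigenfunctions of $\mathcal L$ gives
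\[
J(\cdot,s)=e^{-\gamma|s|\mathcal L^{1/2}}J_0,\qquad \gamma=\frac{\pi}{a\sqrt{3\theta}},\qquad \GG^{-1}=2\sqrt{\theta/3}\;\mathcal L^{1/2}.
\]
The limit of $\tau A_N$ is thus a multiple of the spectral square root of a diffusion operator. Frequency plays the role of the extension variable of \cite{caffarelli,stinga}.

For $\rho=1$ and the usual normalization $\theta=1/2$, we get $\lambda_j=\sqrt{2\mu_j/3}$, where $\mu_j$ are the Dirichlet eigenvalues of $-\Delta$ in $D$. This is how the geometry enters. In the unit cube, for instance, the eigenvalue of $A_N$ nearest to zero is $\sqrt2\,\pi/\tau+o(1/\tau)$.

By Theorem~\ref{th:limit}(c), the limiting emergent spectrum has the density
\[
\frac\gamma2\int_D\rho\,\mathcal L^{1/2}e^{-\gamma|s|\mathcal L^{1/2}}q\,dx
\]
in the variable $s$. For $\rho=1$, $\theta=1/2$ and $\tau_0=\tau/\sqrt\pi$, we have $\gamma s=\sqrt{2\pi/27}\,\nu^3/(a\tau_0)$. This is the variable of Harrington and Neufeld, and the formula is their double-peaked profile for a general domain.

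\subsection{Moving medium}
For compactly supported smooth $J$ and $\Psi$, the velocity term in \eqref{eq:b} equals $\frac13\iint V\cdot\nabla(\Psi\,\partial_sJ)$. Only $\dv V$, in the sense of distributions, survives in the limit. In particular, a divergence-free flow does not change the $\lambda_j$. For $\rho=1$, $\theta=1/2$ and constant $\dv V$, separation of variables gives
\[
\lambda_j=\sqrt{\tfrac23\mu_j+\tfrac19(\dv V)^2},
\]
in agreement with the formal solution for homologous expansion in \cite{smith}.

\subsection{Complete redistribution as a preconditioner}
Let $A_{\rm C}$ be the operator of the same medium with $\beta=1$. By Theorem~\ref{th:cond}, $\|A^{-1}\|$ is of order $\tau$, while $\|A_{\rm C}^{-1}\|$ is of order $\tau^{1/2}$. Therefore
\[
\big\|(A_{\rm C}^{-1}A)^{-1}\big\|\ge\frac{\|A^{-1}\|}{\|A_{\rm C}^{-1}\|}\ge c\,\tau^{1/2}.
\]
Even an exact CRD solve leaves singular values that tend to zero. This does not conflict with the good performance reported in \cite{janett,trip} for specific atmospheres, where $\tau$ is fixed and collisions are present.

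\section{Conclusions}\label{sec:concl}
We have determined the optically thick limit of line transfer with angle-dependent PRD in heterogeneous, moving, three-dimensional media, both for the continuous operator and for its Galerkin matrices. The limit justifies the classical space--frequency diffusion approximation and gives the eigenvalues nearest to zero. It shows that the robustness of unpreconditioned GMRES under grid refinement does not extend, in the worst case, to the optical thickness. The same energy estimates prove that a space--frequency diffusion preconditioner is robust in the optical thickness, the collisional parameters and the grids.

Several points remain open. Theorem~\ref{th:limit} gives no rate of convergence, and our constants are not uniform as the damping parameter tends to zero. We have not analyzed collocation or short-characteristics schemes, nor the cost of the inner solve \eqref{eq:B}, and we report no numerical experiments. Polarization, recoil and continuum opacity are not included in the model.

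\end{document}
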